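# On Valid Approximations of Optimal Assignment Kernels and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal assignments compare structured objects by the best bijection between their parts. The resulting similarity is positive semidefinite when parts are compared by a hierarchy, but not for common choices such as the Gaussian kernel. We determine how closely it can be approximated by a valid kernel, using two extensions of histogram intersection that need no hierarchy. For objects with $n$ parts we obtain the factor $2d$ for base kernels with $d$ features, $8\kappa^2$ for base kernels with non-zero values in $[1/\kappa,1]$, and $O(\log^\beta n)$ for the rational quadratic kernel with exponent $\beta$ in any dimension. Each factor is optimal up to a power of its own logarithm. For the Gaussian kernel we determine the trade-off between factor and bandwidth. For general base kernels the best factor is exactly $n$, which the convolution kernel attains. Finally, merely distinguishing assignment values that differ by a factor $D$ requires a feature space whose dimension and inverse margin are $\exp(\widetilde\Theta(n/D))$ in the worst case.

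## 1 Introduction

Kernels for graphs, images and molecules are usually assembled from a *base kernel* on the parts of these objects. The convolution kernel [13] sums the base kernel over all pairs of parts. It is always *valid*, i.e., symmetric and positive semidefinite, but a single part may contribute to it many times.

Assignment kernels [10] use every part at most once, which is often the more appropriate notion of similarity. However, they are not valid in general [23]. Kriege, Giscard and Wilson [17] showed that they are valid when the base kernel is *strong*, i.e., induced by a hierarchy, in which case they reduce to histogram intersection. Dot products of fingerprints and radial kernels on continuous attributes are typically not strong.

We ask how much of the optimal assignment a valid kernel can retain for such base kernels. Let $g:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ be symmetric, and let $X,Y$ be multisets of at most $n$ elements of $\mathcal X$. We write

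$$K^g(X,Y)=\max_{M}\sum_{(x,y)\in M}g(x,y),$$

where $M$ ranges over the matchings between $X$ and $Y$. This is the optimal assignment kernel of [17] when both multisets are padded with objects of similarity zero. A *valid $D$-approximation* is a valid kernel $\widetilde K$ on these multisets with

$$K^g(X,Y)\le \widetilde K(X,Y)\le D\cdot K^g(X,Y)\qquad\text{for all }X,Y. \tag{1}$$

We denote by $D_n(g)$ the infimum of all $D$ for which one exists.

**Related work.** Exact validity has been studied for hierarchies [17] and for special cases of the earth mover's distance [11]. The soft-max kernel of Vishwanathan et al. [24] is valid, but sums over all bijections. Johansson and Dubhashi [14] use assignment similarities to selected landmarks as features.

Approximation results have concentrated on the *cost* of a matching. The pyramid match [12] comes with such a guarantee, which deteriorates with the dimension. Embeddings of matching distances in high dimensions are given in [1, 8], and lower bounds in [15]. These results do not give (1), since a small similarity cannot be recovered from an approximate distance. For a general valid base kernel, the only bound on $D_n$ we are aware of is the factor $n$ of the convolution kernel.

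Covariance operators have been used to compare sets and distributions [3, 16]. The spectral quantity in Section 3 was introduced for quantum hypothesis testing by Nussbaum and Szkoła [18]. Our contribution there is its two-sided relation to optimal assignments. Balcan et al. [4] showed that a specially constructed similarity can be exponentially more expressive than any kernel. We show this for assignments under the ordinary dot product. Our lower bounds build on the codes of Khot and Naor [15] and on the polynomial method in communication complexity [5, 6, 20, 21].

**Our contribution.** We introduce the *spectral intersection kernel* and the *layered convolution kernel*. Both are valid for every valid base kernel, and both equal histogram intersection for the Dirac kernel. We prove that they approximate optimal assignments and that no valid kernel, regardless of its running time, has a substantially better guarantee.

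| Non-negative valid base kernel | Upper bound | Lower bound |
|---|---|---|
| arbitrary | $n$ | $n$ |
| $d$-dimensional feature space | $2d$ | $\Omega(d/\log^2d)$ for $n\ge d$ |
| non-zero values in $[1/\kappa,1]$ | $8\kappa^2$ | $\Omega(\kappa^2/\log^2\kappa)$ for $n\ge\kappa^2$ |
| $(1+\lVert x-y\rVert^2)^{-\beta}$ | $O(\log^\beta n)$ | $\Omega((\log n/\log\log n)^\beta)$ |
| Gaussian with slack $L\ge 1$ | $8n^{2/L}$ | $\frac13n^{1/(400L)}$ |

*Table 1: Worst-case approximation factors. The last two rows allow any dimension and assume large $n$. Slack $L$ means that the squared bandwidth on the right of (1) is multiplied by $L$.*

We then drop the requirement that the kernel reproduces assignment values. Even linear separation of values that differ by a factor $D$ requires dimension and inverse margin exponential in $n/D$, up to logarithmic factors in the exponent. A convolution kernel on tuples attains this bound.

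## 2 Preliminaries

A valid kernel $k$ has a feature map $\phi$ into a real Hilbert space with $k(x,y)=\langle\phi(x),\phi(y)\rangle$. Expressions such as $k^2$ and $\min\{1,n|k|\}$ are understood pointwise, and sums over multisets respect multiplicities. The function $K^g$ is monotone, homogeneous and subadditive in $g$. We use three standard facts on matchings, see [7].

* **(M1)** $K^g(X,Y)$ is the minimum of $\sum_xa_x+\sum_yb_y$ over all $a,b\ge0$ with $a_x+b_y\ge g(x,y)$ for $x\in X$, $y\in Y$.
* **(M2)** A complete bipartite graph with at most $n$ vertices per side splits into $n$ matchings. Hence $K^g\le\sum_{x,y}g(x,y)\le nK^g$.
* **(M3)** Selecting pairs greedily, in any order of non-increasing weight, gives a matching of weight at least $K^g/2$.

By (M2), every non-negative valid kernel satisfies $D_n(k)\le n$.

We also use the Powers–Størmer inequality [19]. For positive semidefinite matrices $A,B$ and the trace norm $\|\cdot\|_1$, it states that

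$$\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1\le2\operatorname{tr}\big(\sqrt A\sqrt B\big). \tag{2}$$

## 3 Spectral intersection kernels

Let $k$ be a valid kernel with $k(x,x)\le1$, possibly taking negative values. We represent a multiset by the operator $\rho_X=\sum_{x\in X}\phi(x)\phi(x)^\top$. For the Dirac kernel, its eigenvectors are the labels and its eigenvalues are their counts. In general, we intersect eigenvalues and weight the result by the overlap of the eigenvectors.

**Definition 1 (Spectral Intersection Kernel).** Let $\rho_X=\sum_i\lambda_iu_iu_i^\top$ and $\rho_Y=\sum_j\mu_jv_jv_j^\top$ be orthonormal eigendecompositions. Then

$$S^k(X,Y)=\sum_{i,j}\min\{\lambda_i,\mu_j\}\langle u_i,v_j\rangle^2 .$$

**Proposition 1.** *The function $S^k$ is a valid kernel. It can be computed from $O(n^2)$ values of $k$ by two eigendecompositions of order at most $n$ and $O(n^3)$ further operations.*

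*Proof.* Let $\Pi_X(t)$ project onto the eigenspaces of $\rho_X$ with eigenvalue greater than $t$. Then

$$S^k(X,Y)=\int_0^\infty\operatorname{tr}\big(\Pi_X(t)\Pi_Y(t)\big)\,dt,$$

which is an inner product of $\Pi_X$ and $\Pi_Y$.

Let $U\operatorname{diag}(\lambda)U^\top$ and $V\operatorname{diag}(\mu)V^\top$ be eigendecompositions of the kernel matrices of $X$ and $Y$, and let $G=[k(x,y)]_{x\in X,y\in Y}$. For $\lambda_i>0$ we may take $u_i=\lambda_i^{-1/2}\sum_xU_{xi}\phi(x)$, and likewise for $v_j$. Thus

$$S^k(X,Y)=\sum_{\lambda_i,\mu_j>0}\frac{[U^\top GV]_{ij}^2}{\max\{\lambda_i,\mu_j\}}. \qquad\square$$

The link to assignments is an operator version of the covering problem (M1). We work in the finite-dimensional span of the feature vectors of $X$ and $Y$. For a linear operator $Z$ on this space let

$$c(Z)=\sum_{x\in X}\|Z^\top\phi(x)\|^2+\sum_{y\in Y}\|(I-Z)\phi(y)\|^2 .$$

The following computation is essentially that of [18].

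**Lemma 1.** $\ \frac12S^k(X,Y)\le\min_Zc(Z)\le S^k(X,Y)$.

*Proof.* Complete $(u_i)$ and $(v_j)$ to orthonormal bases, using eigenvalue zero. With $z_{ij}=u_i^\top Zv_j$ we have

$$c(Z)=\sum_{i,j}\Big(\lambda_iz_{ij}^2+\mu_j\big(\langle u_i,v_j\rangle-z_{ij}\big)^2\Big).$$

The $z_{ij}$ can be chosen independently. The minimum of each term is $\frac{\lambda_i\mu_j}{\lambda_i+\mu_j}\langle u_i,v_j\rangle^2$, where $0/0=0$. The fraction lies between $\frac12\min\{\lambda_i,\mu_j\}$ and $\min\{\lambda_i,\mu_j\}$. $\square$

We now turn operators into covers and covers into operators.

**Theorem 1.** *For every valid kernel $k$ with $k(x,x)\le 1$ and all multisets of at most $n$ elements,*

$$\tfrac12\,K^{k^2}\ \le\ S^k\ \le\ 4\,K^{\min\{1,\,n|k|\}} .$$

*Proof.* For every operator $Z$,

$$k(x,y)=\langle Z^\top\phi(x),\phi(y)\rangle+\langle\phi(x),(I-Z)\phi(y)\rangle.$$

Since feature vectors have norm at most one,

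$$k(x,y)^2\le2\|Z^\top\phi(x)\|^2+2\|(I-Z)\phi(y)\|^2.$$

Summing over a matching gives $K^{k^2}\le2c(Z)$, and Lemma 1 yields the first inequality.

For the second, let $g=\min\{1,n|k|\}$ and let $a,b$ be optimal in (M1). Put

$$X'=\{x\in X:a_x<\tfrac12\},\qquad Y'=\{y\in Y:b_y<\tfrac12\}.$$

On $X'\times Y'$ we have $g<1$, and therefore $n|k(x,y)|\le a_x+b_y$. It follows that

$$\sum_{x\in X',\,y\in Y'}|k(x,y)|\le\sum_{x\in X'}a_x+\sum_{y\in Y'}b_y. \tag{3}$$

Let $A=\rho_{X'}$ and $B=\rho_{Y'}$, and let $Z$ be the orthogonal projection onto the positive eigenspaces of $B-A$. An element $x\in X\setminus X'$ contributes at most $1\le2a_x$ to $c(Z)$, and likewise for $Y\setminus Y'$. By (2), the remaining elements contribute

$$\operatorname{tr}(AZ)+\operatorname{tr}(B(I-Z))=\tfrac12\big(\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1\big)\le\operatorname{tr}\big(\sqrt A\sqrt B\big).$$

Let $F$ and $F'$ be the matrices whose columns are the feature vectors of $X'$ and $Y'$. Polar decomposition gives contractions $W,W'$ with $\sqrt A=WF^\top$ and $\sqrt B=F'W'^\top$. Hence

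$$\operatorname{tr}\big(\sqrt A\sqrt B\big)=\sum_{x\in X',\,y\in Y'}k(x,y)\,[W'^\top W]_{yx}\le\sum_{x\in X',\,y\in Y'}|k(x,y)|.$$

Together with (3) this shows $c(Z)\le2K^g$, and Lemma 1 gives $S^k\le4K^g$. $\square$

If the non-zero values of $k$ stay away from zero, the two sides of Theorem 1 are comparable independently of $n$.

**Corollary 1.** *If $k$ is valid with values in $\{0\}\cup[1/\kappa,1]$, then $2\kappa S^k$ is a valid $8\kappa^2$-approximation of $K^k$.*

*Proof.* We have $k\le\kappa k^2$ and $\min\{1,nk\}\le\kappa k$. $\square$

For a compatibility relation on the parts, approximate validity is therefore decided by single elements.

**Corollary 2.** *For every symmetric $g$ with values in $\{0,1\}$ and every $n$, we have $D_1(g)\le D_n(g)\le8D_1(g)^2$.*

*Proof.* The first inequality follows by restriction. If $k$ is valid and $g/D\le k\le g$, then $k^2\ge g/D^2$ and $\min\{1,nk\}\le g$. Theorem 1 gives $K^g\le 2D^2S^k\le 8D^2K^g$. $\square$

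### 3.1 Radial base kernels

Let $\delta(x,y)=\|\xi(x)-\xi(y)\|^2$ for a map $\xi$ into a Hilbert space. Squared Euclidean, Euclidean and $\ell_1$ distances all have this form, and $e^{-\lambda\delta}$ is valid for every $\lambda\ge0$ [22]. We consider base kernels $\psi(\delta)$ with $\psi(s)=\int e^{-\lambda s}\,d\nu(\lambda)$, where $\nu$ is a finite measure on $[0,\infty)$, and define the valid kernel

$$R^\psi=2\int S^{\exp(-\lambda\delta/2)}\,d\nu(\lambda).$$

**Theorem 2.** *For every $L\ge2$,*

$$K^{\psi(\delta)}\le R^\psi\le16\,n^{2/L}\,K^{\psi(\delta/L)} .$$

*For the Gaussian kernel $\psi(s)=e^{-s}$, the constant $16$ can be replaced by $8$.*

*Proof.* Since $\min\{1,z\}\le z^{2/L}$ for $z\ge0$, Theorem 1 gives

$$K^{\exp(-\lambda\delta)}\le2S^{\exp(-\lambda\delta/2)}\le8n^{2/L}K^{\exp(-\lambda\delta/L)} .$$

This settles the Gaussian case. In general, the lower bound follows by integration and subadditivity.

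For the upper bound, choose a matching $M$ greedily in order of non-decreasing $\delta$. This order is admissible in (M3) for all $\lambda$ simultaneously, so

$$\int K^{\exp(-\lambda\delta/L)}\,d\nu(\lambda)\le2\sum_{(x,y)\in M}\psi(\delta(x,y)/L)\le2K^{\psi(\delta/L)}. \qquad\square$$

For $1\le L<2$, the Gaussian upper bound in Table 1 follows from (M2). The choice $L=2\ln n$ gives a constant factor, at the price of a factor $\sqrt{2\ln n}$ in the bandwidth. For kernels with polynomial decay no slack is needed.

**Corollary 3.** *For $\psi(s)=(1+s)^{-\beta}$ with $\beta>0$ and $n\ge3$, the kernel $R^\psi$ is a valid $16e(2\ln n)^\beta$-approximation of $K^{\psi(\delta)}$.*

*Proof.* Here $\nu$ is a Gamma distribution and $\psi(s/L)\le L^\beta\psi(s)$. Take $L=2\ln n$. $\square$

If $\delta\le2^J$, we may replace $\psi$ by $\sum_{j=0}^J2^{-j\beta}\exp(-2^{-j}s)$, which agrees with it on $[0,2^J]$ up to factors depending only on $\beta$. The integral then becomes a sum of $J+1$ spectral intersections.

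## 4 Layered convolution kernels

We now let $k\ge0$ have a feature map into $\mathbb R^d$, with no restriction on how small its values are. The coordinates of the feature vectors may be negative. Histogram intersection can be computed by repeatedly removing one copy of every label from both multisets and counting the labels removed from both. We replace the set of labels by a basis of maximum volume, also known as a barycentric spanner [2].

Discard the elements of $X$ with feature vector zero. For $t=1,2,\dots$, remove a *layer* $B_t(X)$ whose feature vectors form a basis of maximum volume for the span of all remaining vectors. Ties are broken by a fixed rule. Once $X$ is exhausted, all further layers are empty.

**Definition 2 (Layered Convolution Kernel).**

$$P^k(X,Y)=\sum_{t\ge1}\ \sum_{x\in B_t(X)}\ \sum_{y\in B_t(Y)}k(x,y).$$

**Theorem 3.** *The function $2P^k$ is a valid $2d$-approximation of $K^k$ for every $n$.*

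*Proof.* A feature map is $X\mapsto\big(\sum_{x\in B_t(X)}\phi(x)\big)_{t\ge1}$. Layers have at most $d$ elements. By (M2), the pairs contributing to $P^k$ thus split into $d$ matchings, and $P^k\le dK^k$.

Consider a pair $(x,y)$ of positive weight in an optimal matching, with $x\in B_s(X)$ and $y\in B_t(Y)$. Suppose $s\le t$. Then $y$ was present when $B_s(Y)$ was chosen, so $\phi(y)=\sum_{z\in B_s(Y)}c_z\phi(z)$. Exchanging $z$ for $y$ multiplies the volume by $|c_z|$, hence $|c_z|\le1$. As $k\ge0$,

$$k(x,y)\le\sum_{z\in B_s(Y)}k(x,z).$$

Every $x$ occurs at most once in the matching, so the pairs with $s\le t$ have total weight at most $P^k(X,Y)$. By symmetry, so do the pairs with $s>t$. $\square$

Bases with $|c_z|\le2$ can be found in polynomial time [2]. With these, the same proof gives the factor $4d$.

## 5 Lower bounds on the approximation factor

We compare a kernel on random inputs with fixed marginals and varying correlation. The idea that this turns an inner product into an almost low-degree polynomial goes back to Razborov [20].

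Let $(a_e,b_e)_{e\in E}$ be finitely many independent pairs of bits. Each bit equals one with probability $q$, and $\Pr[a_e=b_e=1]=p_e$. The correlation of a pair is

$$\theta_e=\frac{p_e-q^2}{q(1-q)} .$$

**Lemma 2.** *For maps $u,v$ from $\{0,1\}^E$ to a Hilbert space, there are coefficients $c_T$, independent of the $p_e$, such that*

$$\mathbb E\langle u(a),v(b)\rangle=\sum_{T\subseteq E}c_T\prod_{e\in T}\theta_e,\qquad\sum_T|c_T|\le\sqrt{\mathbb E\|u(a)\|^2\;\mathbb E\|v(b)\|^2}.$$

*Proof.* Expand $u$ and $v$ in the orthonormal basis $\chi_T(a)=\prod_{e\in T}(a_e-q)/\sqrt{q(1-q)}$. The expectation of $\chi_T(a)\chi_{T'}(b)$ is $\prod_{e\in T}\theta_e$ if $T=T'$, and zero otherwise. Thus $c_T=\langle\hat u_T,\hat v_T\rangle$, and the bound follows from Cauchy–Schwarz and Parseval. $\square$

We first show that, in general, convolution cannot be improved at all.

**Theorem 4.** *For the kernel $k(x,y)=|x\cap y|$ on the finite subsets of an infinite set, $D_n(k)=n$.*

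*Proof.* Let $\widetilde K$ be a valid $D$-approximation. Fix a small $\varepsilon>0$, let $q=\varepsilon^2$ and let $E=[n]\times[r]$. Define

$$x=\{e:a_e=1\},\qquad y_j=\{e\in\{j\}\times[r]:b_e=1\},$$

and let $X=\{x\}$ and $Y=\{y_1,\dots,y_n\}$. For $J\subseteq[n]$, give the coordinates in $J\times[r]$ correlation $\varepsilon$ and all others correlation zero. Let $F(J)=\mathbb E\widetilde K(X,Y)/(rq)$.

Both $\mathbb E\widetilde K(X,X)$ and $\mathbb E\widetilde K(Y,Y)$ are at most $Dnrq$. By Lemma 2, $F(J)$ differs by at most $Dn\varepsilon^2$ from an affine function of the indicator vector of $J$. Therefore

$$\sum_{j=1}^nF(\{j\})\le F([n])+(n-1)F(\emptyset)+2Dn^2\varepsilon^2. \tag{4}$$

We have $K^k(X,Y)=\max_j|x\cap y_j|$. As $r\to\infty$, the variable $|x\cap y_j|/(rq)$ converges in mean to $q+(1-q)\varepsilon$ for $j\in J$, and to $q$ otherwise. For large $r$, Eq. (1) thus gives

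$$F(\{j\})\ge\varepsilon,\qquad F([n])\le D(\varepsilon+2\varepsilon^2),\qquad F(\emptyset)\le2D\varepsilon^2.$$

Inserting these into (4) and letting $\varepsilon\to0$ yields $D\ge n$. The converse is (M2). $\square$

A quantitative version shows that Corollary 1 and Theorem 3 are nearly optimal, even on a single instance.

**Theorem 5.** *For every $m\ge2$ there is a valid kernel $k$ with features in $\mathbb R^{m+1}$ and values in $\{0\}\cup[1/\sqrt{2m},1]$ such that $D_m(k)=\Omega(m/\log^2m)$.*

*Proof.* Take the dot product on the standard unit vectors $e_1,\dots,e_m$ together with the vectors

$$x_a=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2m}}\sum_{j=1}^ma_je_j,\qquad a\in\{0,1\}^m.$$

Let $X=\{x_a\}$ and $Y=\{e_j:b_j=1\}$. Then $\sqrt{2m}\,K^k(X,Y)$ is one if $a_j=b_j=1$ for some $j$, and zero otherwise.

Choose $q=1/4$ and a common correlation $\theta\in[-1/3,0]$, so that $p_j=p=(1+3\theta)/16$. For a valid $D$-approximation put $F(\theta)=\sqrt{2m}\,\mathbb E\widetilde K(X,Y)$. By (1),

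$$1-(1-p)^m\le F(\theta)\le D\big(1-(1-p)^m\big).$$

In particular, $0\le F\le D$, $F(-1/3)=0$ and $F'(-1/3)\ge3m/16$.

Since $\widetilde K(X,X)\le D$ and $\widetilde K(Y,Y)\le Dm$, Lemma 2 shows that $F$ is a polynomial whose coefficients have absolute sum at most $\sqrt2Dm$. For some $\ell=O(\log m)$, the sum of its terms of degree above $\ell$ and the derivative of this sum are therefore bounded by $D$ on $[-1/3,0]$. The remaining polynomial is bounded by $2D$.

Markov's inequality states that a polynomial $f$ of degree $\ell$ satisfies $\max|f'|\le(2\ell^2/w)\max|f|$ on an interval of length $w$. It gives $3m/16\le(12\ell^2+1)D$. $\square$

For radial kernels we adapt the coset construction of Khot and Naor [15].

**Theorem 6.** *Let $n$ be sufficiently large, let $N=\lfloor\log_2n\rfloor$, and let $\delta$ be the squared Euclidean distance on $\mathbb R^N$.*

1. *If $\widetilde K$ is valid and $K^{\exp(-\delta)}\le\widetilde K\le DK^{\exp(-\delta/L)}$ with $L\ge1$, then $D\ge\frac13n^{1/(400L)}$.*
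2. *For fixed $\beta>0$, we have $D_n\big((1+\delta)^{-\beta}\big)=\Omega\big((\log n/\log\log n)^\beta\big)$.*

*Proof.* Let $\psi$ be either profile and assume $K^{\psi(\delta)}\le\widetilde K\le DK^{\psi(\delta/L)}$. By the Gilbert–Varshamov bound there is a linear code $C\subseteq\mathbb F_2^N$ with $|C|\le2^{N/2}$ whose dual $C^\perp$ has minimum weight at least $N/10$. A Hamming ball of radius $N/20$ has at most $2^{0.29N}$ elements. Hence a uniform word is within distance $N/20$ of $C$ with probability at most $e^{-N/10}$.

For $s>0$, let $X_z$ be the coset $C+z$, regarded as a subset of $\{0,\sqrt s\}^N$. Translation by a shortest word of $C+t$ is an optimal assignment between $X_z$ and $X_{z+t}$. Consequently, $f(t)=\mathbb E_z\widetilde K(X_z,X_{z+t})/|C|$, with $z$ uniform, satisfies

$$\psi\big(s\operatorname{dist}(t,C)\big)\le f(t)\le D\,\psi\big(s\operatorname{dist}(t,C)/L\big).$$

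The function $f$ is positive definite and $C$-periodic. Its Fourier coefficients are thus non-negative, are supported on $C^\perp$, and sum to $f(0)\le D$. Moreover, $\hat f(0)\le D\big(\psi(sN/(20L))+e^{-N/10}\big)$.

Now let the bits of $t$ equal one independently with probability $b/N\le1/2$. Convexity and monotonicity of $\psi$ give $\mathbb Ef(t)\ge\psi(sb)$. Every non-trivial character from $C^\perp$ has mean at most $(1-2b/N)^{N/10}\le e^{-b/5}$. Therefore

$$\psi(sb)\le D\Big(\psi\big(sN/(20L)\big)+2e^{-b/5}\Big).$$

For the first claim take $s=1/10$ and $b=N/(40L)$, which gives $3D\ge e^{N/(400L)}$. For the second take $L=1$, $b=5\beta\ln N$ and $s=1/b$, which gives $2^{-\beta}\le D\big((20b/N)^\beta+2N^{-\beta}\big)$. $\square$

## 6 Separating assignments by arbitrary feature maps

A kernel may be useful for classification without approximating any values. It would suffice that, for each prototype $Y$, some hyperplane in its feature space separates the objects that match $Y$ well from those that match it poorly. We determine the cost of this weaker requirement.

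**Definition 3 (Separation).** A *$(\tau,D)$-separation* of $K^k$ is a pair of maps $\Phi,w$ from multisets of at most $n$ elements to the unit ball of a Hilbert space such that

$$\langle\Phi(X),w(Y)\rangle>0\ \text{ if }K^k(X,Y)\ge\tau,\qquad\langle\Phi(X),w(Y)\rangle<0\ \text{ if }K^k(X,Y)\le\tau/D.$$

Its *dimension* is that of the space. Its *margin* is the infimum of $|\langle\Phi(X),w(Y)\rangle|$ over these pairs.

The following construction interpolates between the convolution kernel and a sum over all bijections.

**Proposition 2.** *Let $k$ be valid with values in $[0,1]$ and features in $\mathbb R^d$. For $2\le D\le n$ and $0<\tau\le n$ there is a $(\tau,D)$-separation of dimension at most $(nd)^\ell+1$ and margin at least $(\tau/n^2)^{O(\ell)}$, where $\ell=O((n/D)\log n)$.*

*Proof.* Pad both multisets to size $n$. Let $s=\lceil2n/D\rceil$ and $\ell=\lceil2s\log_2n\rceil+2$, and define

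$$Q(X,Y)=\sum_{i,j}\Big(\sum_{h=1}^sk(x_{i_h},y_{j_h})\Big)^\ell,$$

where $i,j$ range over the sequences of $s$ distinct indices. This is a convolution of polynomial kernels. It has a feature map $\Psi$ of dimension $(sd)^\ell$ with $\|\Psi(X)\|^2\le n^{2s+\ell}$.

Put $\vartheta=\frac12(2\tau/D)^\ell$. If $K^k\ge\tau$, the $s$ heaviest pairs of an optimal assignment weigh at least $2\tau/D$, so $Q\ge2\vartheta$. If $K^k\le\tau/D$, then $Q\le n^{2s}(\tau/D)^\ell\le\vartheta/2$. The vectors $(\Psi(X),\sqrt\vartheta)$ and $(\Psi(Y),-\sqrt\vartheta)$, scaled into the unit ball, therefore separate with margin at least $\vartheta/(4n^{2s+\ell})$. $\square$

To show that the exponential cost is necessary, we need two distributions that polynomials of low degree cannot distinguish. One never takes the value zero, while the other is usually zero and has an exponential tail. They are a continuous variant of the dual polynomials for OR with decaying tails, cf. [6].

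**Lemma 3.** *For integers $1\le m\le n/3$ there are probability distributions $\pi_0,\pi_1$ on $[0,n]$ that have equal moments up to order $m$ and satisfy*

$$\pi_1\big([1/n,n]\big)=1,\qquad\pi_1(\{1/n\})\ge e^{-m/n},\qquad\int_{t>0}e^{t/2}\,d\pi_0(t)\le\frac{3m}n .$$

*Proof.* For $-m\le j\le m$ let

$$t_j=\frac1n+\frac{j^2}m,\qquad\omega_j=\binom{2m}{m+j}\frac1{t_j},\qquad\Omega=\sum_{j\text{ even}}\omega_j .$$

Let $\pi_1$ put mass $\omega_j/\Omega$ on $t_j$ for each even $j$. Let $\pi_0$ do so for each odd $j$, and put its remaining mass on zero. Since

$$\binom{2m}{m+j}\Big/\binom{2m}m=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-j^2/(2m)},$$

we have $\omega_j/\omega_0\le\frac m{nj^2}e^{-j^2/(2m)}$ for $j\ne0$. The sum of $j^{-2}$ is less than $1$ over the non-zero even integers, and less than $2.5$ over the odd integers. Hence $\Omega\le(1+m/n)\omega_0$, and the integral is at most $2.5\,e^{1/(2n)}m/n\le3m/n$. In particular, the mass at zero is non-negative.

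Let $f$ be a polynomial of degree at most $m$. Then $(f(t_j)-f(0))/t_j$ is a polynomial in $j$ of degree less than $2m$. Its $2m$-th finite difference vanishes, i.e.,

$$\sum_{j=-m}^m(-1)^j\omega_j\big(f(t_j)-f(0)\big)=0.$$

This says that $\int f\,d\pi_1=\int f\,d\pi_0$. $\square$

We pass from margin to dimension as in [5, 21], using a theorem of Forster [9]. Suppose a finite set of more than $N$ vectors in $\mathbb R^N$ is such that any $N$ of them are linearly independent. Then there is an invertible matrix $A$ for which the unit vectors $u'=Au/\|Au\|$ have average outer product $u'u'^\top$ equal to $I/N$.

**Theorem 7.** *Let $n\ge55$, let $E$ be a set of $10^4n^5$ elements, and let $k(x,y)=|x\cap y|/|E|$ on the subsets of $E$. For $\tau=n/(4|E|)$ and any $D>1$, the dimension and the inverse margin of every $(\tau,D)$-separation of $K^k$ are both at least*

$$\tfrac16e^{2m},\qquad\text{where }m=\Big\lfloor\frac n{60\,D\ln n}\Big\rfloor .$$

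*Proof.* We may assume $m\ge1$. Put $\eta=e^{-3m}$, $q=1/(100n^2)$ and $r=1/(nq^2)$, and identify $E$ with $[n]\times[n]\times[r]$. For $a,b\in\{0,1\}^E$ define

$$x_i=\{e\in\{i\}\times[n]\times[r]:a_e=1\},\qquad y_j=\{e\in[n]\times\{j\}\times[r]:b_e=1\}.$$

Let $X=\{x_1,\dots,x_n\}$, $Y=\{y_1,\dots,y_n\}$ and $W=|E|\,K^k(X,Y)$.

Given $t\in[0,n]^n$, draw $a,b$ as in Lemma 2, with $p_e=t_i/r$ when $e$ has first coordinate $i$. Then $p_e\le n^2q^2$, so $|\theta_e|\le1/50$. The numbers $|x_i\cap y_j|$ are independent and binomial with mean $t_i$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws obtained by drawing the $t_i$ independently from $\pi_0$ and $\pi_1$, respectively. Let $\mathbb P_*$ be the law for $t=(1/n,\dots,1/n)$. Under $\mathbb P_*$ we have $p_e=q^2$, so $a$ and $b$ are independent. Lemma 3 gives $\mathbb P_1\ge e^{-m}\mathbb P_*$.

*Large assignments.* Suppose that all $t_i\ge1/n$. Match $x_1,x_2,\dots$ greedily to unused sets $y_j$ that they intersect. While at least $n/2$ sets are unused, each step succeeds with probability at least $1-e^{-1/2}>1/3$. Comparison with a binomial variable and Hoeffding's inequality give

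$$\Pr[W<n/4]\le e^{-n/72}\le\eta.$$

This applies to $\mathbb P_1$ and to $\mathbb P_*$.

*Small assignments.* Let $M_i=\max_j|x_i\cap y_j|$, so that $W\le\sum_iM_i$. If $t_i=0$, then $M_i=0$. Otherwise $\mathbb E[e^{M_i}\mid t_i]\le ne^{2t_i}$. Since $\ln n\ge4$, Jensen's inequality gives $\mathbb E[e^{M_i/\ln n}\mid t_i]\le e\cdot e^{t_i/2}$. By Lemma 3, $\mathbb E_0e^{M_i/\ln n}\le1+9m/n$. The $M_i$ are independent, hence

$$\mathbb P_0\Big[W>\frac n{4D}\Big]\le\exp\Big(9m-\frac n{4D\ln n}\Big)\le\eta .$$

*Comparing the two laws.* Write $\zeta=\langle\Phi(X),w(Y)\rangle$. By Lemma 2, $\mathbb E[\zeta\mid t]$ is within $50^{-m}\le\eta$ of a polynomial in $t$ of total degree at most $m$. This polynomial has the same mean under both laws. Under $\mathbb P_0$, we have $\zeta<0$ except with probability $\eta$. Thus $\mathbb E_1\zeta\le\mathbb E_0\zeta+2\eta\le3\eta$. Under $\mathbb P_1$, we have $\zeta>0$ except with probability $\eta$, so $\mathbb E_1|\zeta|\le5\eta$. We conclude that

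$$\mathbb E_*|\zeta|\le5e^{-2m}. \tag{5}$$

If the margin is $\gamma$, then $\mathbb E_*|\zeta|\ge(1-\eta)\gamma$, which proves the bound on the margin.

*Dimension.* Let the dimension be $N<\infty$. The law of $a$ is rational and does not depend on $t$. For each $a$, make a number of copies of $\Phi(X)$ proportional to its probability, more than $N$ in total. Perturb the copies into general position and make every $w(Y)$ non-zero. Small perturbations preserve the finitely many sign conditions.

Apply Forster's matrix $A$ to the copies and $A^{-\top}$ to the vectors $w(Y)$, and normalize all vectors. The signs are again preserved. Now let $\Phi(X)$ be a uniformly random copy belonging to $a$. The proof of (5) still applies, with Lemma 2 used for the mean of these copies. By independence and Forster's theorem, $\mathbb E_*|\zeta|\ge\mathbb E_*\zeta^2=1/N$. Hence $N\ge e^{2m}/5$. $\square$

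Combining Proposition 2 and Theorem 7, we obtain the following result.

**Corollary 4.** *Let $2\le D\le n$. Consider valid base kernels with values in $[0,1]$ and thresholds $\tau$ such that the feature dimension and $1/\tau$ are at most $10^4n^5$. In the worst case, the logarithm of the least dimension of a $(\tau,D)$-separation lies between*

$$\Omega\Big(\frac n{D\log n}\Big)-O(1)\qquad\text{and}\qquad O\Big(\frac nD\log^2n\Big).$$

*The same holds for the logarithm of the best inverse margin.*

## 7 Graph kernels for continuous attributes

The Weisfeiler-Lehman optimal assignment kernel [17] compares two vertices by their colours $c_0,\dots,c_h$ in successive refinement steps. Suppose each vertex $u$ also carries an attribute vector $\xi(u)$. A natural base kernel is $k=\sum_{i=0}^hk_i$ with

$$k_i(u,v)=\mathbf 1[c_i(u)=c_i(v)]\cdot\psi\big(\|\xi(u)-\xi(v)\|^2\big),\qquad\psi(s)=(1+s)^{-\beta}.$$

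This kernel is not strong. Let $V_{i,c}(G)$ be the multiset of attributes of the vertices of $G$ that have colour $c$ in step $i$, and define

$$\widetilde K(G,H)=\sum_{i=0}^h\sum_cR^\psi\big(V_{i,c}(G),V_{i,c}(H)\big).$$

**Corollary 5.** *On graphs with at most $n\ge3$ vertices and attributes of any dimension, $\widetilde K$ is a valid approximation of $K^k(V(G),V(H))$ with factor $16e(2\ln n)^\beta(1+\ln(h+1))$.*

*Proof.* The assignment problem for $k_i$ decomposes over the colour classes. By Corollary 3, $\widetilde K$ approximates $\sum_iK^{k_i}$ with factor $16e(2\ln n)^\beta$. Subadditivity gives $K^k\le\sum_iK^{k_i}$. Vertices with equal colours in step $i$ have equal colours in all earlier steps, so $k\ge(i+1)k_i$. Hence $\sum_iK^{k_i}\le K^k\sum_{i=0}^h1/(i+1)$. $\square$

If all attributes coincide, $\widetilde K$ is exactly twice the Weisfeiler-Lehman optimal assignment kernel.

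## 8 Conclusions and future work

Optimal assignments admit valid approximations well beyond hierarchies. The factor is independent of the number of parts when the base kernel has bounded dimension or bounded range. It is polylogarithmic for the rational quadratic kernel in every dimension. For unrestricted base kernels, convolution is optimal, and closing a constant gap by linear separation requires an almost exponential feature space.

Our guarantees concern the worst case, and we have not evaluated the new kernels experimentally. It remains open to close the logarithmic gaps in Table 1 and to find the exact exponent of $D_n$ for the Gaussian kernel.
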